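# On the lower bound for the radius of maximal aggregation: a proof by two tangent lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The radius of maximal aggregation $r_a$, at which the Besag function $L(r)-r$ peaks, is a common estimator of protein cluster size. Shivanandan, Unnikrishnan and Radenovic studied it for models with $K(r)=\pi r^2+H(r)/A$, where $h=H'$ is differentiable and strictly unimodal. They proved that a positive root $r^*$ of $H(r)=rh(r)$ is a lower bound for $r_a$, and is its limit as $A\to\infty$. Here, we obtain both conclusions from one fact: a concave function lies below its tangents. The proof needs no auxiliary functions and never differentiates $h$. It applies to any continuous $h\ge0$ that rises strictly to its mode and then falls strictly, possibly reaching zero and staying there. When $h'(r^*)$ exists and is negative, the same inequalities give the leading term of $r_a-r^*$, which is of order $1/A$.

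## Introduction

Localization microscopy represents membrane proteins as a point pattern, and the size of their clusters is often read from the position $r_a$ of the peak of $L(r)-r$. However, this position also responds to the number of clusters per unit area. Its interpretation therefore depends on knowing which values it can take for a given cluster shape.

For disk clusters of radius $R$, Kiskowski et al (1) found values between $R$ and $2R$ in simulations. Lagache et al (2) obtained the value $1.3R$ for a related, variance-normalized statistic. A general theorem was given by Shivanandan et al (Lemma 0.1 of (3); the study later appeared as (4)). For a differentiable, strictly unimodal density of within-cluster distances, it identifies a lower bound $r^*$ that depends only on that density, and shows that $r_a$ approaches it as clusters become numerous.

The proof in (3) is the only one known to us. It introduces three auxiliary functions,

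$$H-rh,\qquad \frac{h^2}{H-rh},\qquad 2H-rh,$$

and differentiates each of them. A sign analysis of the first gives the lower bound. The third is used to show that the second is monotone, and the limit is then read from the pole of the second.

In this work, we replace these steps by drawing the tangents to $H$ at $r^*$ and at $r_a$. The first tangent gives the lower bound and the second gives the limit. The whole theorem is recovered, under weaker assumptions, as Lemma 1 of the Appendix. The equation for $r_a$, and the observation that $H-rh$ is negative up to the mode, are due to (3) and are rederived here. The tangent inequality is a textbook property of concave functions.

## Materials and Methods

### Background definitions

Let $h:[0,\infty)\to[0,\infty)$ be continuous, and let $H(r)=\int_0^r h(s)\,ds$. Following (3), we consider

$$K(r)=\pi r^2+\frac{H(r)}{A},\qquad L(r)=\sqrt{\frac{K(r)}{\pi}},\qquad A>0. \tag{1}$$

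For a Neyman-Scott process with Poisson cluster counts, $A$ is the number $\kappa$ of clusters per unit area, and $h$ is the density of the distance between two points of one cluster (5). We do not require $h$ to be normalized.

For $r>0$ we have $L'>0$, and substitution gives

$$L'(r)^2-1=\frac{K'(r)^2-4\pi K(r)}{4\pi K(r)}=\frac{h(r)^2-4\pi A\,\big(H(r)-rh(r)\big)}{4\pi A^2K(r)}. \tag{2}$$

Setting $L'=1$ leads to the equation for the radius of maximal aggregation (Eq. 10 of (3)):

$$A=\frac{h(r_a)^2}{4\pi\big(H(r_a)-r_ah(r_a)\big)}. \tag{3}$$

As in the original theorem, $r_a$ denotes any solution of Eq. 3. It is not assumed to be a maximizer.

### Assumptions on the cluster model

In (3), $h$ is differentiable, with $h'>0$ on $[0,r_m)$ and $h'<0$ on $(r_m,\infty)$ for some $r_m>0$. We use only the following consequence of that assumption.

**(U)** The function $h\ge0$ is continuous, strictly increasing on $[0,r_m]$ and non-increasing on $[r_m,\infty)$. Moreover, $h(y)<h(x)$ whenever $r_m\le x<y$ and $h(x)>0$.

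Under (U), $H$ is concave beyond the mode, and so lies below its tangents there:

$$H(y)\le H(x)+(y-x)h(x)\qquad\text{for all }x,y\ge r_m. \tag{4}$$

Indeed, the right side minus the left side is $\int_x^y\big(h(x)-h(s)\big)\,ds$, which is non-negative for either order of $x$ and $y$.

## Results

### Bounds on the radius of maximal aggregation

**Lower bound and limit** Assume (U), and let $r^*>0$ satisfy $H(r^*)=r^*h(r^*)$. This is the familiar condition that a marginal equals an average: the tangent to $H$ at $r^*$ passes through the origin. Eq. 3 says that the tangent at $r_a$ passes above the origin, at height $h(r_a)^2/(4\pi A)$. Comparing the two tangents yields

$$r^*\big(h(r^*)-h(r_a)\big)\;\le\;\frac{h(r_a)^2}{4\pi A}\;\le\;r_a\big(h(r^*)-h(r_a)\big). \tag{5}$$

The right inequality forces $r_a>r^*$, and the left one forces $r_a\to r^*$ as $A\to\infty$ (see Appendix, Lemma 1, for the complete proof).

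**Rate of convergence** Suppose in addition that $h'(r^*)$ exists and is negative, as it is under the assumptions of (3). By Eq. 5, the quantity $A\big(h(r^*)-h(r_a)\big)$ lies between $h(r_a)^2/(4\pi r_a)$ and $h(r_a)^2/(4\pi r^*)$. Both tend to $h(r^*)^2/(4\pi r^*)$. Dividing by $\big(h(r^*)-h(r_a)\big)/(r_a-r^*)$, which tends to $|h'(r^*)|$, we obtain

$$\lim_{A\to\infty}A\,(r_a-r^*)=\frac{h(r^*)^2}{4\pi r^*\,|h'(r^*)|}. \tag{6}$$

### Application to cluster models

**Models with unbounded support** Table 1 lists four of the five models tabulated in (3). In each, $h$ is continuous and its derivative changes sign exactly once on $(0,\infty)$, from positive to negative. Hence (U) holds.

| Model | $h$, up to a constant factor | $x\,h'(x)/h(x)$ |
|---|---|---|
| Gaussian | $xe^{-x^2/4}$ | $1-x^2/2$ |
| Cauchy | $x(1+x^2/4)^{-3/2}$ | $(4-2x^2)/(4+x^2)$ |
| variance Gamma | $xe^{-x}$ | $1-x$ |
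| Ising | $x^{3/4}e^{-x}$ | $3/4-x$ |

**Table 1.** Verification of (U). Here $x$ is $r$ divided by the size parameter of the model.

**Case of disk clusters** Put $r=2R\cos\theta$ with $0\le\theta\le\pi/2$. Then $h$ is proportional to $\cos\theta\,(\theta-\sin\theta\cos\theta)$, and it vanishes for $r\ge2R$. Its derivative in $r$ has the sign of $\theta-\tfrac32\sin2\theta$. This expression is strictly convex on $[0,\pi/2]$, starts at zero with negative slope, and is positive at $\pi/2$. It therefore changes sign exactly once, and (U) holds again.

The disk model has $h'=0$ beyond $2R$, and the Ising model has no finite $h'(0)$. Condition (U) thus includes two cases that lie just outside the literal hypotheses of (3).

In all five models, $h(r)\to0$ as $r\to\infty$. It follows that $r^*$ exists and that Eq. 3 has exactly one solution, the global maximizer of $L(r)-r$ (see Appendix, Lemma 2).

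## Discussion

Under (U), the lower bound and the limit are the two halves of Eq. 5, and each half is a single use of concavity. The argument is shorter than that of (3) because it does not study how the right side of Eq. 3 varies with the radius. It only compares the two radii $r^*$ and $r_a$. The three derivative computations and their sign analyses are then unnecessary, and the comparison is quantitative enough to give Eq. 6 when $h'(r^*)<0$.

The proof in (3) also shows that $r_a$ decreases with $A$, although this is not part of its statement. Lemma 2(i) recovers that fact from the same tangent inequality. All the results concern the theoretical $K$-function, and do not address the sampling error of an empirical peak.

## Appendix

**Lemma 1** (the theorem of (3), under the weaker assumption (U)). *Let $h$ satisfy (U), and let $r^*>0$ satisfy $H(r^*)=r^*h(r^*)$. Then, for every $A>0$, every solution $r_a$ of Eq. 3 satisfies $r_a>r^*$ and Eq. 5. Moreover, $r_a\to r^*$ as $A\to\infty$, for any choice of solutions.*

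*Proof.* Write $h^*=h(r^*)$ and $h_a=h(r_a)$. Since $A>0$, Eq. 3 gives

$$H(r_a)-r_ah_a=\frac{h_a^2}{4\pi A}>0,$$

and in particular $r_a\neq0$. For $0<r\le r_m$ we have $H(r)<rh(r)$, because $h$ is strictly increasing there. Hence $r^*$ and $r_a$ both exceed $r_m$, and Eq. 4 applies to them in both orders:

$$r^*h^*\le H(r_a)+(r^*-r_a)h_a,\qquad H(r_a)\le r_ah^*.$$

Rearranged, these are Eq. 5:

$$r^*(h^*-h_a)\le\frac{h_a^2}{4\pi A}\le r_a(h^*-h_a).$$

The right inequality gives $h_a<h^*$, so $r_a>r^*$.

The left inequality now gives $h_a\ge h^*-(h^*)^2/(4\pi Ar^*)$. For any $\delta>0$ we have $h(r^*+\delta)<h^*$ by (U), since $h^*>0$. Thus $h_a>h(r^*+\delta)$ for all sufficiently large $A$, and then $r^*<r_a<r^*+\delta$. ∎

This completes the proof of the theorem. The next lemma is a supplement and is not used above.

**Lemma 2.** *Let $h$ satisfy (U).*

*(i) Eq. 3 has at most one solution for each $A>0$, and this solution is strictly decreasing in $A$ where it exists.*

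*(ii) If also $h(r)\to0$ as $r\to\infty$, then a root $r^*>0$ exists, and Eq. 3 has a solution for every $A>0$. That solution is the unique global maximizer of $L(r)-r$.*

*Proof.* Write $w(r)=H(r)-rh(r)$, as in (3). Recall that $w<0$ on $(0,r_m]$. For $r_m\le x<y$, Eq. 4 with the tangent taken at $y$ gives

$$w(y)\ge H(x)-xh(y)\ge w(x). \tag{7}$$

(i) Let $x<y$ solve Eq. 3 for positive values $A_x$ and $A_y$. Then $w(x)>0$ and $h(x)>0$, so $x>r_m$. Hence $w(y)\ge w(x)>0$ and $h(y)<h(x)$, which gives $A_y<A_x$.

(ii) Taking $x=r_m$ in Eq. 7 shows that $\liminf_{y\to\infty}w(y)\ge H(r_m)>0$. Since $w(r_m)<0$, a root $r^*$ exists by continuity.

The numerator $h^2-4\pi Aw$ in Eq. 2 is likewise positive on $(0,r_m]$ and negative for large $r$, so it has a positive zero. At any such zero $h\neq0$, since otherwise the numerator would equal $-4\pi AH<0$. Every positive zero therefore solves Eq. 3, and by (i) there is only one. By Eq. 2, $L(r)-r$ strictly increases before this point and strictly decreases after it. ∎

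## References

1. Kiskowski, M. A., J. F. Hancock, and A. K. Kenworthy, 2009. On the Use of Ripley's K-Function and Its Derivatives to Analyze Domain Size. Biophys J 97:1095–1103.
2. Lagache, T., G. Lang, N. Sauvonnet, and J.-C. Olivo-Marin, 2013. Analysis of the Spatial Organization of Molecules with Robust Statistics. PLOS ONE 8:e80914.
3. Shivanandan, A., J. Unnikrishnan, and A. Radenovic, 2015. On characterizing membrane protein clusters with model-free spatial correlation approaches. bioRxiv, doi:10.1101/030718, version of November 9, 2015.
4. Shivanandan, A., J. Unnikrishnan, and A. Radenovic, 2016. On characterizing protein spatial clusters with correlation approaches. Sci Rep 6:31164. (The full text of this version was not consulted. Comparisons of proofs refer to (3).)
5. Diggle, P. J., 2003. Statistical Analysis of Spatial Point Patterns. Arnold, London.
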